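\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}_{\rho}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{\textbf{A Short Derivation of the Pricing Equation for\\
Nested Risk Measures under a Tail Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the pricing equation of Pichler and
Schlotter. We consider a divisible family of coherent risk measures on $L^p$
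and a diffusion whose coefficients are continuous and Lipschitz in space. As in
the original theorem, the nested value function is assumed to exist and to be
smooth near the point considered. The proof rests on a single moment bound,
which is uniform over all partitions.

We drop the original H\"older hypothesis and make the required integrability
explicit as a tail condition on the payoff. For $1<p\le2$ this condition is no
restriction. For all other $p\ge1$ it covers every payoff of polynomial growth.

\bigskip
\noindent\textbf{Keywords:} Nested risk measures, Risk generator, Dynamic programming

\noindent\textbf{Classification:} 91G70, 60H30, 90C15
\end{abstract}

\section{Introduction}

This paper revisits the equation which governs nested risk measures in
continuous time. Composing conditional risk measures along a time grid, as in
\citet{RS}, assigns a risk-averse price to a payoff $\Psi(X_T)$ of a diffusion
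with drift $b$ and volatility $\sigma$. The main theorem of
\citet[Theorem~15]{PS} concerns the limit $V$ of these prices as the grid is
refined. It states that for \emph{divisible} risk measures
\begin{equation}
V_t+b\,V_x+\frac{\sigma^2}{2}V_{xx}+s_\rho\,|\sigma V_x|-rV=0
\label{eq:pde}
\end{equation}
where $V$ is smooth, if $\sigma V_x$ obeys a H\"older condition along the paths
of $X$. The risk measures enter through the number $s_\rho$ alone.

The original proof computes the generator of a single time step. It controls
the remainder by the H\"older condition, for which a criterion is derived from
Kolmogorov's continuity theorem and the Garsia--Rodemich--Rumsey inequality.
The computation is then carried over to the nested limit by analogy, and the
dynamic programming principle is read off from the construction. Both of these
steps need an argument. The nested limit need not be divisible
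(Remark~\ref{rem:inherit}), and dynamic programming exchanges a limit with a
risk measure.

Related generators appear in \citet{PS2} and \citet{LP}. \citet{Stadje} treats
rescaled risk measures on random walks by backward stochastic differential
equations. General convergence theories are available for monotone schemes
\citep{BS} and for convex monotone semigroups \citep{BDKN,BK}; see \citet{FKN}
for a recent application to risk generators. These theories rely on comparison
principles. They also establish that the limit exists, which the theorem
discussed here presupposes.

We work with finite partitions of a short interval $[t,t+h]$ throughout. The
key observation is that $(X_s-x)/\sqrt h$ has bounded nested moments, whatever
the partition (Lemma~\ref{lem:key}). This one bound replaces the H\"older
condition, confines the problem to a neighborhood of $(t,x)$, and treats one
step and many steps at once. The proof uses It\^o's formula and two textbook
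moment estimates. It needs no path regularity theory, backward equation,
compactness argument or comparison principle.

Several ingredients are borrowed. Freezing the integrands in It\^o's formula is
the starting point of \citet{PS}. Separating a local expansion from a
negligible far field is the classical route to the backward equation
\citep{Kolmogorov}. Power weights for iterated nonlinear operators are used by
\citet{BK}, and our tail condition is a quantitative form of the uniform
integrability in \citet{DHP}.

The original theorem names no growth condition, although the generator formula
behind it is false without one (Remark~\ref{rem:growth}). We therefore state a
tail condition on the payoff. We also state the continuity of $b$ and $\sigma$,
which the original proof uses tacitly. For $1<p\le2$ the tail condition always
holds (Appendix~\ref{app}), so that we obtain the entire theorem without its
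H\"older hypothesis. For $p=1$ and $p>2$ it is an assumption. It holds for all
payoffs of polynomial growth, among them the calls and puts of \citet{PS}, and
we make no claim for payoffs which violate it.

\section{Preliminaries on nested risk measures}

Fix $p\in[1,\infty)$. A functional $\rho\colon L^p\to\mathbb R$ is a
\emph{coherent risk measure} \citep{Artzner} if it is monotone, subadditive and
positively homogeneous, and if $\rho(Y+c)=\rho(Y)+c$ for constants $c$. All
risk measures below are law invariant. The following notion is due to
\citet{PS}.

\begin{defn}[Divisibility]
A family $(\rho_h)_{h>0}$ of coherent risk measures on $L^p$ is
\emph{divisible} if there are constants $s_\rho\ge0$ and $C>0$ such that
\begin{enumerate}[label=D\arabic*., ref=D\arabic*, noitemsep]
\item\label{D1} $\rho_h(\sqrt h\,Z)=s_\rho h+o(h)$ as $h\downarrow0$, where
$Z\sim\mathcal N(0,1)$;
\item\label{D2} $\rho_h(Y)\le C\sqrt h\,\|Y\|_p$ whenever $\E Y=0$.
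\end{enumerate}
\end{defn}

\subsection{Nesting along a partition}

Write $\E_s$ for the conditional expectation given $\cF_s$ and set
$\|Y\|_{k,s}:=(\E_s|Y|^k)^{1/k}$. The conditional risk measure $\rho_h^s(Y)$ is
$\rho_h$ evaluated at the conditional law of $Y$ given $\cF_s$. It is coherent,
with $\cF_s$-measurable variables in the role of constants, and \ref{D2} gives
\begin{equation}
\rho^s_h(Y)\le\E_sY+C\sqrt h\,\|Y-\E_sY\|_{p,s}
\le\E_sY+2C\sqrt h\,\|Y\|_{p,s}.
\label{eq:step}
\end{equation}
For a partition $\cP=(t_0,\dots,t_n)$ with steps $h_i:=t_{i+1}-t_i$ and mesh
$\|\cP\|:=\max_ih_i$, the \emph{nested risk measure} is
\[
\rho^{\cP}:=\rho^{t_0}_{h_0}\circ\dots\circ\rho^{t_{n-1}}_{h_{n-1}}.
\]
It is coherent again, so that
\begin{equation}
\bigl|\rho^\cP(Y+R)-\rho^\cP(Y)\bigr|
\le\max\bigl\{\rho^\cP(R),\rho^\cP(-R)\bigr\}\le\rho^\cP(|R|).
\label{eq:perturb}
\end{equation}
By \eqref{eq:step} and \eqref{eq:perturb}, $\rho^\cP$ is continuous on $L^p$
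for each fixed $\cP$. Moreover,
\begin{equation}
\rho^\cP(Y)=\rho^\cP\bigl(\rho^{t_i}_{h_i}(Y)\bigr)
\qquad\text{if $Y$ is $\cF_{t_{i+1}}$-measurable.}
\label{eq:tower}
\end{equation}

\subsection{The diffusion and its value function}

Let $b,\sigma\colon[0,T]\times\mathbb R\to\mathbb R$ be continuous, and
Lipschitz in space uniformly in time. In particular, they grow at most
linearly. Fix $t<T$ and $x\in\mathbb R$, and let
\[
\mathrm dX_s=b(s,X_s)\dd s+\sigma(s,X_s)\dd W_s,\qquad X_t=x.
\]
As only conditional laws matter, we take for $(\cF_s)_{s\ge t}$ the augmented
filtration of $(W_s-W_t)_{s\ge t}$. The letter $K$ denotes constants which may
change from line to line, but never depend on $h$ or on the partition. For
$k\ge2$, $t\le s\le u\le T$ and progressively measurable $z$ we use the
standard estimates
\begin{equation}
\|X_u-X_s\|_{k,s}\le K(1+|X_s|)\sqrt{u-s},\qquad
\E_s\Bigl|\int_s^uz_v\dd W_v\Bigr|^k
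\le K(u-s)^{\frac k2-1}\int_s^u\E_s|z_v|^k\dd v,
\label{eq:standard}
\end{equation}
the conditional forms of \citet[Theorems~2.4.3 and~1.7.1]{Mao}.

For a Borel payoff $\Psi$ and a rate $r\in\mathbb R$, the \emph{value function}
is
\begin{equation}
V(t,x):=\lim_{\|\cP\|\to0}\rho^\cP(\xi),\qquad\xi:=e^{-r(T-t)}\Psi(X_T),
\label{eq:V}
\end{equation}
where $\cP$ ranges over the partitions of $[t,T]$. At time $T$ nothing is left
to nest and $V(T,\cdot)=\Psi$. Following \citet{PS} we assume that $V$ is well
defined, that is, for every starting point $\xi\in L^p$ and the limit exists in
$\mathbb R$. By law invariance and the Markov property, nesting along a
partition $\cQ$ of $[s,T]$ gives the price for the process started at
$(s,X_s)$. Hence
\begin{equation}
\rho^{\cQ_n}(\xi)\to e^{-r(s-t)}V(s,X_s)
\quad\text{almost surely, if }\|\cQ_n\|\to0.
\label{eq:markov}
\end{equation}

\section{The equation for the risk-averse limit}

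On an interval $[t,t+h]\subset[t,T]$ the process moves by about $\sqrt h$. We
measure its displacement on this scale by
\[
\ell_s:=\Bigl(1+\frac{(X_s-x)^2}{h}\Bigr)^{1/2},
\qquad\text{so that}\quad 1+|X_s|\le K\ell_s.
\]

\begin{lem}[Nested moments]\label{lem:key}
For each $m\in\mathbb N$ there is a constant $K$ such that
\[
\rho^\cP\bigl(\ell_{t+h}^m\bigr)\le K
\qquad\text{and}\qquad
\rho^\cP\Bigl(\int_t^{t+h}a_s\dd s+\int_t^{t+h}z_s\dd W_s\Bigr)\le Kh
\]
for all $h\in(0,T-t]$, all partitions $\cP$ of $[t,t+h]$ and all progressively
measurable $a$, $z$ with $|a_s|+|z_s|\le\ell_s^m$.
\end{lem}

\begin{proof}
For $t\le s\le u\le t+h$ we have $\ell_u\le\ell_s+|X_u-X_s|/\sqrt h$. The first
estimate in \eqref{eq:standard} thus gives $\|\ell_u^m\|_{k,s}\le K\ell_s^m$,
where $k:=\max(p,2)$. Let $I_i$ be the sum of the two integrals over
$[t_i,t_{i+1}]$. Then $\E_{t_i}I_i\le Kh_i\,\ell^m_{t_i}$ and, by the second
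estimate, $\|I_i\|_{p,t_i}\le K\sqrt{h_i}\,\ell^m_{t_i}$. Now \eqref{eq:step}
yields
\begin{equation}
\rho^{t_i}_{h_i}(I_i)\le Kh_i\,\ell^m_{t_i}.
\label{eq:cell}
\end{equation}

We apply this to the process $\ell^m$ itself. As a function of $X_s$, it has
first and second derivatives bounded by $m\ell^{m-1}/\sqrt h$ and
$m^2\ell^{m-2}/h$. Since $|b|+|\sigma|\le K\ell$, both integrands in It\^o's
formula for $\ell^m$ are bounded by $K\ell^m/h$. By \eqref{eq:cell} and
homogeneity,
\[
\rho^{t_i}_{h_i}\bigl(\ell^m_{t_{i+1}}\bigr)
\le\Bigl(1+K\frac{h_i}{h}\Bigr)\ell^m_{t_i}.
\]
As $\ell_t=1$ and $\sum_ih_i=h$, iterating with \eqref{eq:tower} shows
$\rho^\cP(\ell^m_{t_i})\le e^K$ for all $i$. This contains the first assertion.
Subadditivity, \eqref{eq:tower} and \eqref{eq:cell} then give
\[
\rho^\cP\Bigl(\sum_iI_i\Bigr)\le\sum_iKh_i\,\rho^\cP\bigl(\ell^m_{t_i}\bigr)\le Kh,
\]
which is the second.
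\end{proof}

\subsection{The generator along arbitrary partitions}

The \emph{risk generator} is the operator
\[
\cR\Phi:=\Phi_t+b\,\Phi_x+\frac{\sigma^2}{2}\Phi_{xx}+s_\rho\,|\sigma\Phi_x|.
\]
It describes the nested risk over a short interval, no matter how the interval
is divided.

\begin{prop}[Risk generator]\label{prop:gen}
Let $\Phi\colon[t,T]\times\mathbb R\to\mathbb R$ be Borel in the space variable
and $C^{1,2}$ near $(t,x)$. Suppose that
\begin{equation}
|\Phi(t+h,y)|\le Kh^{-N}(1+|y|)^N,\qquad 0<h\le T-t,\ y\in\mathbb R,
\label{eq:growth}
\end{equation}
for some $N\in\mathbb N$. Then, uniformly over all partitions $\cP$ of
$[t,t+h]$,
\[
\rho^\cP\bigl(\Phi(t+h,X_{t+h})\bigr)=\Phi(t,x)+h\,\cR\Phi(t,x)+o(h)
\qquad\text{as }h\downarrow0.
\]
\end{prop}

\begin{proof}
Choose $\delta>0$ and a compactly supported $\varphi\in C^{1,2}$ which equals
$\Phi$ on $[t,t+\delta]\times[x-\delta,x+\delta]$, and let $h\le\delta$. The
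functions $f:=\varphi_t+b\varphi_x+\frac{\sigma^2}{2}\varphi_{xx}$ and
$g:=\sigma\varphi_x$ are bounded and continuous. It\^o's formula for $\varphi$
gives
\[
\Phi(t+h,X_{t+h})=\Phi(t,x)+f(t,x)\,h+g(t,x)\,(W_{t+h}-W_t)+I+J,
\]
where $J:=(\Phi-\varphi)(t+h,X_{t+h})$ and
\[
I:=\int_t^{t+h}\bigl(f(s,X_s)-f(t,x)\bigr)\dd s
+\int_t^{t+h}\bigl(g(s,X_s)-g(t,x)\bigr)\dd W_s.
\]
Brownian increments are independent and symmetric, and $h_i\le h$. Hence
\ref{D1} shows
\[
\rho^\cP\bigl(g(t,x)(W_{t+h}-W_t)\bigr)
=|g(t,x)|\sum_i\rho_{h_i}\bigl(\sqrt{h_i}\,Z\bigr)=s_\rho|g(t,x)|\,h+o(h).
\]
By \eqref{eq:perturb} it remains to bound $\rho^\cP(\pm I)$ and
$\rho^\cP(|J|)$ by $o(h)$.

The integrands of $I$ are bounded in modulus by $\varepsilon_h\ell_s$, with
constants $\varepsilon_h\to0$. This follows from continuity if
$|X_s-x|\le h^{1/4}$, and from boundedness and $\ell_s\ge h^{-1/4}$ otherwise.
Lemma~\ref{lem:key} gives $\rho^\cP(\pm I)\le K\varepsilon_hh$.

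The term $J$ vanishes unless $\sqrt h\,\ell_{t+h}>\delta$. Therefore
\[
|J|\le Kh^{-N}\ell_{t+h}^N\Bigl(\frac{\sqrt h\,\ell_{t+h}}{\delta}\Bigr)^{2N+4}
\le Kh^2\,\ell_{t+h}^{3N+4},
\]
and Lemma~\ref{lem:key} gives $\rho^\cP(|J|)\le Kh^2$.
\end{proof}

\subsection{Dynamic programming and the pricing equation}

Truncation lets us pass to the limit inside a risk measure. For $M>0$ set
$[y]_M:=\max(-M,\min(y,M))$ and
\[
\theta(M):=\limsup_{\|\cP\|\to0}\rho^\cP\bigl((|\xi|-M)_+\bigr),
\]
with partitions of $[t,T]$. This is the ask price of a call on $|\xi|$ with
strike $M$.

\begin{lem}[Truncated dynamic programming principle]\label{lem:dpp}
For $0<h<T-t$ and $M>0$, with $\cP$ ranging over the partitions of $[t,t+h]$,
\[
\limsup_{\|\cP\|\to0}\,
\Bigl|V(t,x)-\rho^\cP\Bigl(\bigl[e^{-rh}V(t+h,X_{t+h})\bigr]_M\Bigr)\Bigr|
\le\theta(M).
\]
\end{lem}

\begin{proof}
Let $\cQ$ be a partition of $[t+h,T]$ and $U:=\rho^\cQ(\xi)$. From
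$|U|\le M+\rho^\cQ((|\xi|-M)_+)$ we get $|U-[U]_M|\le\rho^\cQ((|\xi|-M)_+)$. As
$\rho^{\cP\cup\cQ}=\rho^\cP\circ\rho^\cQ$, inequality \eqref{eq:perturb} shows
\[
\bigl|\rho^{\cP\cup\cQ}(\xi)-\rho^\cP([U]_M)\bigr|
\le\rho^{\cP\cup\cQ}\bigl((|\xi|-M)_+\bigr).
\]
Given $\varepsilon>0$, there is thus $\eta>0$ with
$|V(t,x)-\rho^\cP([U]_M)|\le\theta(M)+\varepsilon$ whenever
$\|\cP\|,\|\cQ\|\le\eta$. Keep $\cP$ fixed and let $\|\cQ\|\to0$ along a
sequence. By \eqref{eq:markov} and bounded convergence, $[U]_M$ tends to
$[e^{-rh}V(t+h,X_{t+h})]_M$ in $L^p$. The assertion follows, as $\rho^\cP$ is
continuous.
\end{proof}

\begin{thm}[Pricing equation]\label{thm:main}
Let $(\rho_h)$ be divisible on $L^p$ for some $p\ge1$, and let $b$, $\sigma$ be
continuous and uniformly Lipschitz in space. Suppose that the value function
\eqref{eq:V} is well defined and is $C^{1,2}$ near
$(t,x)\in[0,T)\times\mathbb R$, and that the tail condition
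\begin{equation}
\theta(M)=O(M^{-\kappa})\quad\text{as }M\to\infty,\qquad\text{for some }\kappa>0,
\label{eq:tail}
\end{equation}
holds. Then $V$ satisfies \eqref{eq:pde} at $(t,x)$, and $V(T,\cdot)=\Psi$.
\end{thm}

\begin{proof}
Choose an integer $N\ge2/\kappa$ and put
\[
\Phi(t+h,y):=\bigl[e^{-rh}V(t+h,y)\bigr]_{h^{-N}},\qquad\Phi(t,y):=V(t,y).
\]
This function satisfies \eqref{eq:growth}. Near $(t,x)$ the truncation is
inactive, so $\Phi$ is $C^{1,2}$ there and $\cR\Phi(t,x)=(\cR V-rV)(t,x)$. As
$\theta(h^{-N})=O(h^2)$, Lemma~\ref{lem:dpp} provides partitions $\cP_h$ of
$[t,t+h]$ with
\[
V(t,x)=\rho^{\cP_h}\bigl(\Phi(t+h,X_{t+h})\bigr)+O(h^2).
\]
By Proposition~\ref{prop:gen} the right side equals
$V(t,x)+h\,(\cR V-rV)(t,x)+o(h)$. Hence $(\cR V-rV)(t,x)=0$, which is
\eqref{eq:pde}. The terminal condition holds by definition.
\end{proof}

If $V$ is $C^{1,2}$ up to time $T$ near $(T,x)$ and \eqref{eq:tail} holds for
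the nearby starting points, the equation extends to $(T,x)$ by continuity.

\begin{rem}[Payoffs of polynomial growth]
If $|\Psi(y)|\le K(1+|y|)^m$, then \eqref{eq:tail} holds with $\kappa=1$ for
every $p$. Indeed, with $h=T-t$ we have
$(|\xi|-M)_+\le\xi^2/M\le K\ell_T^{2m}/M$, and Lemma~\ref{lem:key} applies. This
covers the ask prices of European calls and puts. Applying the theorem to
$-\Psi$ gives the equation for the bid price, with $-s_\rho$ in place of
$s_\rho$.
\end{rem}

\subsection{Discussion of the assumptions}

The next two remarks are not needed for the proof. They explain why we avoid
applying \ref{D2} to the limit, and why a growth condition appears.

\begin{rem}[Divisibility is not inherited]\label{rem:inherit}
Let $p=1$, $s_\rho>0$ and $\lambda>0$. The variable
$e^{\lambda\sqrt{h_i}Z-\lambda^2h_i/2}$ differs from $1+\lambda\sqrt{h_i}\,Z$
by a centered term of norm $O(h_i)$. By \ref{D1} and \ref{D2} its risk is
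$1+s_\rho\lambda h_i+o(h_i)$. Multiplying over the steps, the nested risk of
$Y:=e^{\lambda(W_{t+h}-W_t)-\lambda^2h/2}-1$ tends to $e^{s_\rho\lambda h}-1$.
This is unbounded in $\lambda$, while $\E Y=0$ and $\|Y\|_1\le2$. Thus \ref{D2}
fails for the nested limit.
\end{rem}

\begin{rem}[The H\"older condition does not control growth]\label{rem:growth}
For the trivial partition, Proposition~\ref{prop:gen} is the formula of
\citet[Proposition~11]{PS}, with \eqref{eq:growth} in place of their H\"older
condition on $\sigma\Phi_x$. That condition alone does not suffice, even for
$\rho_h=\E$.

Take $(t,x)=(0,0)$, $T=1$, $b=0$ and $\sigma(s,y)=(1-s|y|)_+$. As
$\sigma\ge\frac12$ on $[0,\frac1{4n}]\times[-2n,2n]$, the time-changed Brownian
motion $X$ reaches $2n$ before time $\frac1{4n}$ with positive probability.
Since $X$ is a martingale, $\pi_n:=P(X_{1/n}\ge2n)>0$. Choose a smooth $c$ on
$(0,1]$ with $c(1/n)=1/\pi_n$, and a smooth $\chi\ge0$ which is $0$ on
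$(-\infty,1]$ and $1$ on $[2,\infty)$. Then $\Phi(s,y):=c(s)\chi(sy)$, extended
by $0$ at $s=0$, is smooth and vanishes near the origin, and
$\sigma\Phi_x\equiv0$. Nevertheless $\E\Phi(1/n,X_{1/n})\ge1$ for all $n$.

This example concerns the generator formula. We do not know whether
\eqref{eq:tail} can be removed from Theorem~\ref{thm:main} when $p=1$ or $p>2$.
\end{rem}

\section{Summary}

Divisibility bounds the risk of an It\^o increment by a multiple of the step
length. Applied to the rescaled displacement of the diffusion, this gives a
moment bound which does not depend on the partition. The generator formula then
holds for all partitions at once, and truncation transfers it to the limit. A
well-defined value function therefore solves the pricing equation wherever it
is smooth and the tail condition holds, with no H\"older hypothesis.

\begin{thebibliography}{99}

\bibitem[Artzner et~al.(1999)]{Artzner}
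P.~Artzner, F.~Delbaen, J.-M.~Eber, and D.~Heath.
Coherent measures of risk.
\emph{Mathematical Finance}, 9:203--228, 1999.

\bibitem[Barles and Souganidis(1991)]{BS}
G.~Barles and P.~E.~Souganidis.
Convergence of approximation schemes for fully nonlinear second order equations.
\emph{Asymptotic Analysis}, 4:271--283, 1991.

\bibitem[Blessing and Kupper(2022)]{BK}
J.~Blessing and M.~Kupper.
Nonlinear semigroups and limit theorems for convex expectations.
arXiv:2210.14096, 2022.

\bibitem[Blessing et~al.(2022)]{BDKN}
J.~Blessing, R.~Denk, M.~Kupper, and M.~Nendel.
Convex monotone semigroups and their generators with respect to
$\Gamma$-convergence.
arXiv:2202.08653, 2022.

\bibitem[Denis et~al.(2011)]{DHP}
L.~Denis, M.~Hu, and S.~Peng.
Function spaces and capacity related to a sublinear expectation: application to
$G$-Brownian motion paths.
\emph{Potential Analysis}, 34:139--161, 2011.

\bibitem[Fuhrmann et~al.(2026)]{FKN}
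S.~Fuhrmann, M.~Kupper, and M.~Nendel.
An optimal transport foundation for a class of dynamically consistent risk
measures.
arXiv:2605.21759, 2026.

\bibitem[Kolmogorov(1931)]{Kolmogorov}
A.~Kolmogorov.
\"Uber die analytischen Methoden in der Wahrscheinlichkeitsrechnung.
\emph{Mathematische Annalen}, 104:415--458, 1931.

\bibitem[Lakshmanan and Pichler(2023)]{LP}
R.~Lakshmanan and A.~Pichler.
Expectiles in risk averse stochastic programming and dynamic optimization.
arXiv:2303.03522, 2023.

\bibitem[Mao(2007)]{Mao}
X.~Mao.
\emph{Stochastic Differential Equations and Applications}.
Horwood, second edition, 2007.

\bibitem[Pichler and Schlotter(2020)]{PS}
A.~Pichler and R.~Schlotter.
Quantification of risk in classical models of finance.
arXiv:2004.04397, 2020. Numbering as in the version of February 2021.

\bibitem[Pichler and Schlotter(2023)]{PS2}
A.~Pichler and R.~Schlotter.
Risk-averse optimal control in continuous time by nesting risk measures.
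\emph{Mathematics of Operations Research}, 48:1657--1678, 2023.

\bibitem[Ricard and Xu(2016)]{RX}
\'E.~Ricard and Q.~Xu.
A noncommutative martingale convexity inequality.
\emph{The Annals of Probability}, 44:867--882, 2016.

\bibitem[Ruszczy\'nski and Shapiro(2006)]{RS}
A.~Ruszczy\'nski and A.~Shapiro.
Conditional risk mappings.
\emph{Mathematics of Operations Research}, 31:544--561, 2006.

\bibitem[Stadje(2010)]{Stadje}
M.~Stadje.
Extending dynamic convex risk measures from discrete time to continuous time:
a convergence approach.
\emph{Insurance: Mathematics and Economics}, 47:391--404, 2010.

\end{thebibliography}

\appendix

\section{The tail condition for $1<p\le2$}\label{app}

The following result is needed only for payoffs which grow faster than every
polynomial.

\begin{prop}
If $1<p\le2$, then \eqref{eq:tail} holds for every $\xi\in L^p$.
\end{prop}

\begin{proof}
\citet[Theorem~1]{RX} show that $(\E Y)^2+(p-1)\|Y-\E Y\|_p^2\le\|Y\|_p^2$ for
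$1<p\le2$. Together with \eqref{eq:step} and the Cauchy--Schwarz inequality
this gives
\[
\rho_h^s(|Y|)\le\Bigl(1+\frac{C^2h}{p-1}\Bigr)^{1/2}\|Y\|_{p,s},
\qquad\text{hence}\qquad\rho^\cP(|Y|)\le K\|Y\|_p.
\]
The monotone and positively homogeneous functional
$\mathcal E(Y):=\limsup_{\|\cP\|\to0}\rho^\cP(Y)$ is therefore continuous on
$L^p$. Fix $q\in(1,p)$ and set $\gamma:=\frac{C^2}{2(q-1)}$. We claim that
\begin{equation}
\mathcal E(Y)\le e^{\gamma T}\|Y\|_q
\qquad\text{for all $\cF_T$-measurable }Y\ge0\text{ in }L^p.
\label{eq:Lq}
\end{equation}
As $(|\xi|-M)_+^q\le M^{q-p}|\xi|^p$, this yields \eqref{eq:tail} with
$\kappa=p/q-1$.

Consider first
$Y_\lambda:=\exp\bigl(\int_t^T\lambda_s\dd W_s-\frac q2\int_t^T\lambda_s^2\dd s\bigr)$
for a bounded adapted step process $\lambda$ with deterministic jump times. Let
$F_i$ be the factor contributed by $[t_i,t_{i+1}]$. If $\lambda$ does not jump
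inside this interval, $F_i$ is conditionally lognormal. Bounding the deviation
in \eqref{eq:step} by the standard deviation gives
\[
\rho^{t_i}_{h_i}(F_i)
\le e^{-\frac{q-1}{2}\lambda^2h_i}
\Bigl(1+C\sqrt{h_i\bigl(e^{\lambda^2h_i}-1\bigr)}\Bigr)
\le e^{\gamma h_i+O(h_i^2)},
\]
because $C|\lambda|-\frac{q-1}{2}\lambda^2\le\gamma$. The number of remaining
intervals is bounded, and there \eqref{eq:step} gives
$\rho^{t_i}_{h_i}(F_i)\le1+O(\sqrt{h_i})$. These bounds are deterministic, so
they multiply by conditional homogeneity. Hence
$\mathcal E(Y_\lambda)\le e^{\gamma T}$.

By continuity and homogeneity it suffices to prove \eqref{eq:Lq} for $Y$
bounded away from $0$ and $\infty$ with $\|Y\|_q=1$. Martingale representation
for $\E_sY^q$ and It\^o's formula for its logarithm show that $Y=Y_\lambda$ for
a progressively measurable $\lambda\in L^2(\mathrm ds\otimes\mathrm dP)$.
Approximate $\lambda$ in this space by bounded step processes $\lambda_n$. Then
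$Y_{\lambda_n}\to Y$ in probability, so $\min(Y_{\lambda_n},Y)\to Y$ in $L^p$.
Thus
$\mathcal E(Y)=\lim_n\mathcal E\bigl(\min(Y_{\lambda_n},Y)\bigr)\le e^{\gamma T}$,
as claimed.
\end{proof}

A family which is divisible on $L^1$ is divisible on every $L^{\bar p}$ with
$\bar p>1$. For $p=1$ the tail condition therefore holds as soon as
$\xi\in L^{\bar p}$ for some $\bar p>1$.

\end{document}
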